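# Characterizing the Representations that Minimize Transfer Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer risk minimization (TRM) was proposed by Xu and Jaakkola as an alternative to invariant risk minimization (IRM). Their main theorem exhibits one classifier with near-optimal IRMv1 loss and high transfer risk, but does not say what TRM learns. We answer this question in the same latent model, for arbitrary injective mixing and unrestricted non-linear features. Up to constants, the deviation of TRM from the invariant predictor equals the smallest spurious dependence left by a capped mixture of the training environments. This gives an exact criterion for recovery and a separation that covers *all* near-optimal solutions of both objectives. Suppose that $E$ non-causal means are drawn from a compactly supported law on $\mathbb R^d$. Then TRM is consistent if and only if the support meets its reflection. For a bounded density overlapping its reflection, the deviation is $\exp(-\Theta(E^{1/d}\log E))$, even on test means far outside the support. If the law is also asymmetric, every near-optimal IRMv1 solution has a constant excess in both transfer risk and test risk, whatever the penalty weight.

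## 1 Introduction

A criterion for out-of-distribution generalization is useful if the models that optimize it ignore non-causal features. Rosenfeld et al. (2021) showed that IRMv1, the practical form of IRM (Arjovsky et al., 2019), can lack this property when the features are non-linear. Xu and Jaakkola (2021) then proposed to score a representation by how well the predictor fitted in each environment performs in the others.

Their Theorem 1 compares the two criteria in the Gaussian model of Rosenfeld et al. It assumes a large non-causal dimension and a training mean that is far from all the others and strongly anti-aligned with one of them. It constructs a classifier whose IRMv1 loss is nearly optimal, whose transfer risk is at least $\ln 2-o(1)$, and which behaves like empirical risk minimization (ERM) on distant test environments. TRM therefore rejects one bad model. Whether the models it accepts are good is left open.

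In this paper we characterize those models and strengthen the theorem in three ways.

- We give matching upper and lower bounds on the deviation of TRM from the invariant predictor, for any finite set of environments (Theorem 1). The constants do not depend on the dimensions or on the number of environments.
- We remove the geometric and dimensional assumptions from the existence statement, and replace $\ln 2$ by any number (Proposition 1). We then bound the transfer risk of *every* near-optimal IRMv1 solution from below (Theorem 2).
- For random environments, we determine when TRM is consistent and at what rate, and show that it succeeds on problems where IRMv1 does not (Theorem 3). Three environments already allow TRM to be exactly invariant while IRMv1 has test accuracy near zero (Proposition 2).

## 2 Background and related works

**Domain generalization.** For linear mixing, Rosenfeld et al. (2021) show that IRM needs more environments than non-causal dimensions. Chen et al. (2021) and Wang et al. (2022) reduce this number with algorithms that use changes in covariance. These guarantees depend on linearity, whereas ours allow all measurable features.

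**Causal invariance.** Failures of IRMv1 are known. Rosenfeld et al. (2021, Theorem 6.1) alter the invariant classifier in the tails of the training distribution. Kamath et al. (2021) give a two-bit problem in which a non-invariant predictor has zero penalty in every environment. Our Lemma 3 is a quantitative form of the latter idea. We use it both to prove that our bounds for TRM are tight and to compare the two objectives.

**Distributionally robust optimization (DRO).** Group DRO (Sagawa et al., 2020) minimizes the worst risk over mixtures of groups. Bao et al. (2021) construct groups with a mixture in which the unstable correlation vanishes, so that group DRO controls the risk on that mixture. This is the closest earlier idea to our positive results. We show that transfer risk controls such mixtures even though it uses a different predictor in each term. We also prove a converse and determine how well random Gaussian environments can be decorrelated. The last step uses the sign-counting argument of Wendel (1962) and Cover (1965), together with moment matching for Gaussian mixtures (see Wu and Yang, 2020).

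## 3 Transfer Risk Minimization

There are $E\ge2$ training distributions $P_1,\dots,P_E$. In each, the label $y$ is uniform on $\{\pm1\}$. Given $y$, the latent features are independent, with
$$z_c\sim\mathcal N(y\mu_c,\sigma_c^2I),\qquad z_e\sim Q_i^y .$$
Here $\rho=\|\mu_c\|/\sigma_c>0$, and the $Q_i^{\pm}$ are arbitrary laws on $\mathbb R^d$. We observe $x=f(z_c,z_e)$ for an injective Borel map $f$, so functions of $x$ can be identified with functions of $(z_c,z_e)$.

The **Gaussian model**, used in the formal theorem of Xu and Jaakkola, is the case $Q_i^y=\mathcal N(y\mu_i,I_d)$. We write $P_\mu$ for the Gaussian environment with non-causal mean $\mu$.

### 3.1 Estimation criterion

Let $\sigma(\xi)=1/(1+e^{-\xi})$ and $\ell=-\log\sigma$. A score $h$ has risk $R_i(h)=\mathbb E_i\,\ell(yh)$. The invariant score is $s=2\mu_c^\top z_c/\sigma_c^2$, and its risk $R^*$ is the same in every environment.

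A representation $\Phi$ is a measurable map into some $\mathbb R^k$ that is integrable under each $P_i$. Predictors are linear, and $\Phi$ may contain a constant coordinate. Among the scores $w^\top\Phi$, let $h_i$ minimize $R_i$ and let $\bar h$ minimize $\sum_iR_i$. The pooled score $\bar h$ corresponds to the predictor that Xu and Jaakkola deploy.

In the Gaussian model these scores exist and are unique almost everywhere. Indeed, both labels have positive probability at every input, so each risk is strictly convex and coercive on the span of the features. In the general model we consider those $\Phi$ for which the minimizers exist, with ties broken arbitrarily.

The transfer risk, divided by $E$, is
$$T(\Phi)=\frac1E\sum_{i=1}^E t_i,\qquad t_i=\max_{j\ne i}R_j(h_i).$$
Put $T_*=\inf_\Phi T(\Phi)$, so that $T_*\le T(s)=R^*$. Let $\hat h$ be a score $h_i$ with the smallest $t_i$.

The IRMv1 loss is
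$$J_\lambda(\Phi,w)=\frac1E\sum_{i=1}^E\Big(R_i(w^\top\Phi)+\lambda\|\nabla_wR_i(w^\top\Phi)\|^2\Big).$$
We allow $\lambda=\infty$, with $\infty\cdot0=0$, which gives constrained IRM with linear predictors. An **$\varepsilon$-solution** of an objective is a point within $\varepsilon$ of its infimum. Except for Proposition 1, our results also hold if IRMv1 is restricted to scalar $\Phi$ and $w=1$.

### 3.2 Solutions of TRM

For a probability vector $\alpha$, let $P_\alpha=\sum_i\alpha_iP_i$ and $R_\alpha=\sum_i\alpha_iR_i$. We measure the spurious dependence in this mixture by
$$\chi(\alpha)=\mathbb E_\alpha[m_\alpha^2]=\max_{|g|\le1}\mathbb E_\alpha\big[2y\,g(z_e)-g(z_e)^2\big],\qquad m_\alpha=\mathbb E_\alpha[y\mid z_e].\tag{1}$$
This function is lower semicontinuous and takes values in $[0,1]$. It vanishes exactly when $z_e$ and $y$ are independent under $P_\alpha$.

Let $u$ be the uniform weights and let $\mathcal A=\{\alpha:\|\alpha\|_\infty\le1-1/E\}$. Define
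$$\chi_*=\min_{\alpha\in\mathcal A}\chi(\alpha)\ \le\ \chi_{1/2}=\min_{\|\alpha\|_\infty\le1/2}\chi(\alpha)\ \le\ \chi_u=\chi(u),$$
and let $\alpha^*$ attain $\chi_*$.

The *reversed* environment $\check P_i$ exchanges $Q_i^+$ and $Q_i^-$. We denote mixtures of reversed environments by $\check P_\alpha$ and their risks by $\check R_\alpha$. Under $S_\alpha=(P_\alpha+\check P_\alpha)/2$, the feature $z_e$ is independent of $(y,z_c)$, so $s$ is the Bayes score. Hence
$$R_\alpha(h)+\check R_\alpha(h)\ge2R^*.\tag{2}$$
The deviation of $h$ from the invariant predictor is
$$D_\alpha(h)=\mathbb E_{S_\alpha}\big(\sigma(h)-\sigma(s)\big)^2 .$$

**Theorem 1.** *There is $\kappa>0$, depending only on $\rho$, such that the following hold for all $E\ge2$ and all laws $Q_i^\pm$.*

*(a) $\kappa\chi_*\le R^*-T_*\le2\chi_*$.*

*(b) Every $\varepsilon$-solution of TRM satisfies $D_{\alpha^*}(\hat h)\le16\chi_*+4\varepsilon$.*

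*(c) If $\varepsilon\le\kappa\chi_*/2$, every $\varepsilon$-solution satisfies $D_{\alpha^*}(\hat h)\ge\kappa^2\chi_*/16$. Moreover, for $h\in\{\hat h,\bar h\}$,*
$$\check R_u(h)\ge R^*+\kappa\chi_*/2,\qquad D_u(h)\ge\kappa^2\chi_*^2/16 .$$

**Corollary 1.** *In the Gaussian model, the invariant representation minimizes the transfer risk if and only if $\mu_i=-\mu_j$ for some $i\ne j$. In that case every minimizer has $h_1=\dots=h_E=\bar h=s$ almost everywhere.*

The proofs are in Appendix A.2. Exact recovery is thus exceptional. We will see, however, that $\chi_*$ can be extremely small without an exactly opposite pair.

### 3.3 Comparison with IRM

From now on the model is Gaussian. On a test environment we measure deviation by
$$\Delta_\mu(h)=\mathbb E_{P_\mu}\big(\sigma(h)-\sigma(s)\big)^2 .$$
This also controls classification error. The signs of $h$ and $s$ differ with probability at most $P_\mu(|\sigma(s)-\frac12|\le t)+\Delta_\mu/t^2$, which is $O_\rho(\Delta_\mu^{1/3})$ for a suitable $t$.

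We first strengthen the existence statement of Xu and Jaakkola.

**Proposition 1.** *Suppose that the training means are not all equal. Let $\lambda<\infty$, $\varepsilon>0$ and $M>0$. For every $(\Phi,w)$ there is a pair $(\Phi',w')$ computing the same score, with*
$$J_\lambda(\Phi',w')\le J_\lambda(\Phi,w)+\varepsilon,\qquad T(\Phi')\ge M .$$
*In particular, some $\varepsilon$-solution of IRMv1 has transfer risk at least $M$ and equals the unrestricted ERM classifier at every input.*

Since this applies to any score, an existence statement alone cannot rank the two criteria. The next theorem concerns all solutions.

**Theorem 2.** *Suppose that $\|\mu_i\|\le B$ for all $i$, and put $C_B=4e^{3B^2/8}$. For every $\lambda\in[0,\infty]$, every $(\kappa\chi_u/2)$-solution $(\Phi,w)$ of IRMv1 satisfies*
$$\big(T(\Phi)-R^*\big)_+\ge\Big(\frac{\kappa\chi_u}{2C_B}\Big)^4-\chi_{1/2},\qquad \check R_u(w^\top\Phi)\ge R^*+\frac{\kappa\chi_u}{2}.$$

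The two objectives therefore separate when pooling leaves a spurious dependence that reweighting can remove. This happens for a broad class of random environments.

**Theorem 3 (Informal).** *Draw the training means independently from a compactly supported law $\pi$. TRM converges to the invariant predictor if and only if the support of $\pi$ meets its reflection. For a bounded density overlapping its reflection, the rate is $\exp(-\Theta(E^{1/d}\log E))$. If TRM converges and $\pi$ is asymmetric, all near-optimal IRMv1 solutions keep a constant excess in transfer risk and in test risk.*

Appendix A.5 contains the formal statement and proof. The uniform law on $[-1,3]^d$ is an example with both the fast rate and the separation. The gap in accuracy can also be extreme.

**Proposition 2.** *For every $\rho,\zeta>0$ there are three environments with $d=2$, a test environment, and $\varepsilon>0$ with the following properties. TRM has minimizers, and all of them give the invariant predictor. For every $\lambda\in[0,\infty]$, every $\varepsilon$-solution of IRMv1 has test accuracy at most $\zeta$.*

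**Remark.** The optimization error determines how far the guarantee for TRM extends. Suppose that $\|\mu_i\|\le B$ and $\eta=e^{B^2/2}(16\chi_*+4\varepsilon)<1$. Theorem 1(b) and Lemma 4 in Appendix A.3 give
$$\Delta_\mu(\hat h)\le\exp\Big(-\tfrac12\big(\sqrt{2\log(1/\eta)}-\|\mu\|\big)_+^2\Big).$$
When $\chi_*=0$, the radius $\sqrt{2\log(1/\varepsilon)}$ is sharp up to an additive constant. Following the tail construction of Rosenfeld et al., take $\Phi=s\,\mathbf 1\{|z_e^{(1)}|\le r\}$ with $r=B+\sqrt{2\log(1/\varepsilon)}$. Its optimal weight is $1$ in every environment, and $T(\Phi)\le R^*+\varepsilon$. Yet it predicts probability $1/2$ on most test inputs once $\mu^{(1)}\ge r+2$.

## 4 Method

The analysis rests on three lemmas, all valid in the general model.

### 4.1 From transfer risk to mixture risk

The term $t_i$ omits environment $i$. The optimality of $h_i$ lets us bound the omitted risk by any other transfer term.

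**Lemma 1.** *If $\alpha\in\mathcal A$, then $R_\alpha(\hat h)\le T(\Phi)$. If $\|\alpha\|_\infty\le1/2$, then also $\frac1E\sum_iR_\alpha(h_i)\le T(\Phi)$.*

*Proof.* Relabel so that $t_1\le\dots\le t_E$ and $\hat h=h_1$. For $k\ne i$ we have $R_i(h_i)\le R_i(h_k)\le t_k$. Taking $k=2$ when $i=1$, and $k=1$ otherwise, gives
$$R_\alpha(h_1)\le t_1+\alpha_1(t_2-t_1),\qquad R_\alpha(h_i)\le t_i-\alpha_i(t_2-t_1)\quad(i\ge2).$$
For $\alpha\in\mathcal A$, the first bound is at most $(t_1+(E-1)t_2)/E\le T(\Phi)$. The sum of all the bounds is $E\,T(\Phi)+(2\alpha_1-1)(t_2-t_1)$, which proves the second claim. ∎

### 4.2 From mixture risk to invariance

**Lemma 2.** *For every probability vector $\alpha$ and every score $h$,*
$$R_\alpha(h)-R^*\ \ge\ \tfrac12D_\alpha(h)-2\sqrt{\chi(\alpha)D_\alpha(h)}\ \ge\ \max\Big\{-2\chi(\alpha),\ \tfrac14D_\alpha(h)-4\chi(\alpha)\Big\}.$$

*Proof.* Write $m=m_\alpha$, $\delta=\sigma(h)-\sigma(s)$ and $r=\sigma(yh)/\sigma(ys)$. We have $dP_\alpha/dS_\alpha=1+ym$ and $S_\alpha(y\mid x)=\sigma(ys)$. Since $-\log r\ge2(1-\sqrt r)=(\sqrt r-1)^2-(r-1)$,
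$$R_\alpha(h)-R^*\ge\mathbb E_{S_\alpha}\sum_{y=\pm1}(1+ym)\Big[\big(\sqrt{\sigma(yh)}-\sqrt{\sigma(ys)}\big)^2-y\delta\Big],$$
where the expectation is over $x$. Each square is at least $\delta^2/4$, so the sum is at least $\delta^2/2-2m\delta$. Cauchy–Schwarz gives the first inequality, and completing squares gives the second. ∎

### 4.3 Non-invariant scores with a common optimal predictor

For the converse bounds we need scores that use $z_e$ but have the same optimal weight in all environments. Put $\psi(\xi)=\xi\sigma(-\xi)$, so that
$$\frac{d}{dw}R_i(wh)\Big|_{w=1}=-\mathbb E_i\,\psi(yh).$$
Call an integrable score *stationary* if, for every $i$, it is not $P_i$-almost surely zero and $\mathbb E_i\psi(yh)=0$.

For $\Phi=h$ stationary, strict convexity gives $h_i=h$ for all $i$. Consequently,
$$J_\lambda(h,1)=R_u(h),\qquad T(h)\le\max_{\alpha\in\mathcal A}R_\alpha(h).\tag{3}$$
The second relation holds because any one environment is selected in at most $E-1$ of the maxima defining $T$.

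**Lemma 3.** *There is $\kappa=\kappa(\rho)>0$ such that, for every measurable $g:\mathbb R^d\to[-1,1]$, some stationary score $h_g$ satisfies*
$$R_i(h_g)\le R^*-\kappa\,\mathbb E_i\big[2y\,g(z_e)-g(z_e)^2\big]\quad\text{for all }i.$$

The proof is in Appendix A.1.

## 5 Conclusion

With unrestricted features, TRM removes spurious dependence to the extent that a capped mixture of the training environments does. This explains both when it improves on IRMv1 and when it fails. The benefit comes from the inner maximum. If that maximum is replaced by an average, a stationary score has objective value $R_u$, and Lemma 3 beats the invariant predictor whenever $\chi_u>0$.

Our results concern the population transfer risk. They do not cover finite samples, or the training procedure of Xu and Jaakkola, which adds an ERM term. The rate in Theorem 3 is for fixed $d$, and the constant in its exponent remains open.

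## References

- M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- Y. Bao, S. Chang, R. Barzilay. Predict then interpolate: A simple algorithm to learn stable classifiers. ICML, 2021.
- Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR-Izv. 7, 345–356, 1973.
- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers 14, 1965.
- P. Kamath, A. Tangella, D. J. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.
- E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
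- S. Sagawa, P. W. Koh, T. B. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.
- M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.
- H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. ICML, 2022.
- J. G. Wendel. A problem in geometric probability. Math. Scand. 11, 1962.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 2020.
- Y. Xu, T. Jaakkola. Learning representations that support robust transfer of predictors. arXiv:2110.09940, 2021.

## A Proofs

### A.1 Proof of Lemma 3

In every environment, $U=ys\sim\mathcal N(2\rho^2,4\rho^2)$ is independent of $(y,z_e)$. Its density is $e^{\xi/2}$ times an even function. The product $\omega(\xi)$ of this density with $\sigma(-\xi)$ is therefore even and positive. In particular, $\mathbb E\psi(U)=0$.

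We have $\psi'(\xi)=\sigma(-\xi)(1-\xi\sigma(\xi))$. For bounded even functions $b$, define
$$L_1(b)=\mathbb E[\sigma(-U)b(U)]=\int b\,\omega\,d\xi,$$
$$L_2(b)=\mathbb E[\psi'(U)b(U)]=\int b\,\omega\,\Big(1-\frac\xi2\tanh\frac\xi2\Big)d\xi .$$
These functionals are linearly independent. Choose bounded even $b_1,b_2$ with $L_i(b_j)=\mathbf 1\{i=j\}$. For $y=\pm1$, set
$$F_y(a,\theta,v)=\mathbb E\,\psi\big(aU+yvb_1(U)+y\theta b_2(U)\big).$$
These functions are smooth, because the derivatives of $\psi$ are bounded and $U$ has all moments. At $(1,0,0)$,
$$F_y=0,\qquad\partial_aF_y=-\mathbb E[U^2\sigma(U)\sigma(-U)]<0,\qquad\partial_\theta F_y=y,\qquad\partial_vF_y=0 .$$

The Jacobian of $(F_+,F_-)$ in $(a,\theta)$ is thus invertible. The implicit function theorem gives smooth $a(v),\theta(v)$ near $0$ that solve $F_+=F_-=0$, with
$$a(0)=1,\qquad \theta(0)=a'(0)=\theta'(0)=0.$$

Put $H(s,v)=a(v)s+vb_1(s)+\theta(v)b_2(s)$ and $G_y(v)=\mathbb E[\ell(yH(s,v))\mid y]$. Since $b_1$ and $b_2$ are even, $\mathbb E[\psi(yH(s,v))\mid y]=0$. The function $G_y$ is smooth, with $G_y(0)=R^*$ and $G_y'(0)=-yL_1(b_1)=-y$. Hence there are $v_0,K>0$, depending only on $\rho$, such that
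$$a(v)\ge\tfrac12,\qquad G_y(v)\le R^*-yv+Kv^2\qquad(|v|\le v_0).$$

Let $\tau=\min\{v_0,1/(2K)\}$ and $h_g=H(s,\tau g(z_e))$. This score is integrable, and it is nonzero when $|s|$ is large. Conditioning on $(y,z_e)$ shows that it is stationary and that
$$R_i(h_g)\le R^*-\tau\,\mathbb E_i[yg]+\tfrac\tau2\,\mathbb E_i[g^2].$$
Take $\kappa=\tau/2$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Lemma 1 gives $T(\Phi)\ge R_{\alpha^*}(\hat h)$. Lemma 2 then gives $T_*\ge R^*-2\chi_*$. It also gives (b), since an $\varepsilon$-solution has $T(\Phi)\le R^*+\varepsilon$.

For the other bound in (a), regard $\{g:|g|\le1\}$ as a subset of $L^2$ of the pooled law of $z_e$. It is convex and weakly compact. The expression maximized in (1) is linear in $\alpha$. It is concave and norm continuous in $g$, hence weakly upper semicontinuous. Sion's minimax theorem therefore gives a single $g$ with
$$\mathbb E_\alpha[2yg-g^2]\ge\chi_*\quad\text{for all }\alpha\in\mathcal A.$$
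By Lemma 3 and (3), $T(h_g)\le R^*-\kappa\chi_*$.

For (c), assume $\chi_*>0$. Part (a) and Lemma 1 give $R_\alpha(\hat h)\le R^*-\kappa\chi_*/2$ for all $\alpha\in\mathcal A$. At $\alpha^*$, Lemma 2 yields
$$2\sqrt{\chi_*D_{\alpha^*}(\hat h)}\ge\kappa\chi_*/2,$$
which is the first claim. Since $u\in\mathcal A$,
$$R_u(\bar h)\le R_u(\hat h)\le R^*-\kappa\chi_*/2.$$
The other claims follow from (2) and from Lemma 2 with $\chi_u\le1$. If $\chi_*=0$, the deviation bounds are trivial and the argument for $\check R_u$ is unchanged. ∎

For the corollary, (a) shows that $s$ is a minimizer exactly when $\chi_*=0$. Convolution with a Gaussian is injective, so $\chi(\alpha)=0$ exactly when $\sum_i\alpha_i\delta_{\mu_i}$ is symmetric about the origin.

If this holds for some $\alpha\in\mathcal A$, then either a nonzero mean and its negative both have positive weight, or at least two means equal zero. In both cases $\mu_i=-\mu_j$ for some $i\ne j$. Conversely, weights $1/2$ on such a pair give $\chi(\alpha)=0$.

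With these weights, Lemma 2 and the second part of Lemma 1 show that every minimizer has $D_\alpha(h_k)=0$ for all $k$. Thus $h_k=s$ almost everywhere. The score $s$ then minimizes every $R_k$ on the span of $\Phi$, so $\bar h=s$ as well. ∎

### A.3 Proof of Theorem 2

In this subsection $\|\mu_i\|\le B$ for all $i$.

**Lemma 4.** *For every score $h$ and all weights $\alpha$,*
$$\Delta_0(h)\le e^{B^2/2}D_\alpha(h),\qquad\Delta_\mu(h)\le e^{\|\mu\|^2/2}\Delta_0(h)^{1/2}.$$
*Unless $h=s$ almost everywhere, the map $\mu\mapsto\sqrt{2\log(1/\Delta_\mu(h))}$ is $1$-Lipschitz.*

*Proof.* The density of $S_\alpha$ relative to the environment with $\mu=0$ is
$$c_\alpha(z_e)=\sum_i\alpha_ie^{-\|\mu_i\|^2/2}\cosh(\mu_i^\top z_e)\ge e^{-B^2/2}.\tag{4}$$
This proves the first inequality.

If $\|\mu-\nu\|=r$, the ratio $dP_\mu/dP_\nu$ has $q$-th moment $e^{q(q-1)r^2/2}$ under $P_\nu$. The integrand defining $\Delta$ lies in $[0,1]$, so Hölder's inequality gives
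$$\Delta_\mu\le\Delta_\nu^{1-1/q}e^{(q-1)r^2/2}\qquad(q>1).$$
The choice $q=2$, $\nu=0$ proves the second inequality. If $\Delta_\nu=e^{-a^2/2}$ and $0<r<a$, the choice $q=a/r$ gives $\Delta_\mu\le e^{-(a-r)^2/2}$. Thus $\sqrt{2\log(1/\Delta_\mu)}\ge a-r$, an inequality that is trivial for $r\ge a$. Exchanging $\mu$ and $\nu$ completes the proof. ∎

**Lemma 5.** *Suppose that $T(\Phi)\le R^*+\varepsilon$ with $\varepsilon\ge0$. Then*
$$\frac1E\sum_jR_j(h_j)\ge R^*-C_B(\chi_{1/2}+\varepsilon)^{1/4}.\tag{5}$$
*If also $\varepsilon\le1$, then for all weights $\beta$ with $\|\beta\|_\infty\le1/2$,*
$$\Delta_0(\bar h)\le C_B'\Big[\chi(\beta)+E\|\beta\|_\infty(\chi_{1/2}+\varepsilon)^{1/4}\Big],\tag{6}$$
*where $C_B'$ depends only on $B$.*

*Proof.* Let $\alpha$ attain $\chi_{1/2}$. Lemmas 1 and 2 give
$$\frac1E\sum_jD_\alpha(h_j)\le16(\chi_{1/2}+\varepsilon).$$
Apply Lemma 2 with all the weight on environment $j$, and then Lemma 4:
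$$R_j(h_j)\ge R^*-2\Big(\frac{\Delta_{\mu_j}(h_j)+\Delta_{-\mu_j}(h_j)}2\Big)^{1/2}\ge R^*-2e^{3B^2/8}D_\alpha(h_j)^{1/4}.$$
Averaging and using Jensen's inequality proves (5).

The regrets $r_j=R_j(\bar h)-R_j(h_j)$ are nonnegative. We have $R_u(\bar h)\le R_u(\hat h)\le R^*+\varepsilon$, so by (5) their average is at most $\varepsilon+C_B(\chi_{1/2}+\varepsilon)^{1/4}$. Since $R_j(h_j)\le R_j(\hat h)$,
$$R_\beta(\bar h)\le R_\beta(\hat h)+\|\beta\|_\infty\sum_jr_j\le R^*+\varepsilon+E\|\beta\|_\infty\Big(\varepsilon+C_B(\chi_{1/2}+\varepsilon)^{1/4}\Big).$$
Lemmas 2 and 4 now give (6), using $\varepsilon\le\varepsilon^{1/4}$ and $E\|\beta\|_\infty\ge1$. ∎

*Proof of Theorem 2.* Lemma 3 with $g=m_u$, together with (3), gives $\inf J_\lambda\le R^*-\kappa\chi_u$. Every $(\kappa\chi_u/2)$-solution therefore satisfies
$$\frac1E\sum_jR_j(h_j)\le R_u(w^\top\Phi)\le R^*-\kappa\chi_u/2 .$$
The first claim follows from (5) with $\varepsilon=(T(\Phi)-R^*)_+$. The second follows from (2). ∎

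### A.4 Decorrelating random environments

Let $\mu_1,\mu_2,\dots$ be independent draws from a law $\pi$ supported in the ball of radius $B\ge1$ about the origin. Let $\check\pi$ be the law of $-\mu_1$, and put
$$L_E=E^{1/d}\log E.$$
Constants in this subsection may depend on $\pi$, $B$ and $d$. We use two classical results.

- **Sign counting** (Cover, 1965). Given $n$ vectors in $\mathbb R^N$, linear functionals realize at most $2\sum_{l<N}\binom{n-1}{l}$ strict sign patterns on them.
- **Remez inequality** (Brudnyi and Ganzburg, 1973). Let $K\subset\mathbb R^d$ be a convex body and let $W\subset K$ have positive Lebesgue measure. Every polynomial $p$ of degree at most $k$ satisfies $\sup_K|p|\le(4d|K|/|W|)^k\sup_W|p|$.

**Lemma 6.** *There are $c,C>0$ such that, almost surely for all large $E$:*

*(a) if $\pi$ and $\check\pi$ are not mutually singular, then $\chi_{1/2}\le e^{-cL_E}$;*

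*(b) if $\pi$ has a bounded density, then $\chi_*\ge e^{-CL_E}$.*

*Proof of (a).* The measure $\pi\wedge\check\pi$ is symmetric and has mass $b>0$. We can therefore generate each mean, independently with probability $b$, from a symmetric component of $\pi$. Except with probability $e^{-\Omega(E)}$, the first $E$ means contain two disjoint groups of $n=\lfloor bE/4\rfloor$ draws from this component.

Let $k$ be the largest integer with $(k+1)^d\le n/4$. Let $v(\mu)\in\mathbb R^N$ list the monomials of odd total degree at most $k$, so $N\le n/4$. Since $v(-\mu)=-v(\mu)$, multiplying the vectors $v(\mu_i)$ of one group by independent random signs does not change their joint law.

Their convex hull misses the origin only if some linear functional is positive on all of them. By sign counting and Hoeffding's inequality, this has probability at most
$$2^{-(n-1)}\sum_{l<N}\binom{n-1}{l}\le e^{-(n-1)/8}.$$
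By Borel–Cantelli, both convex hulls contain the origin for all large $E$. Averaging the two convex combinations gives weights with $\|\alpha\|_\infty\le1/2$ and
$$\sum_i\alpha_i\mu_i^{\otimes l}=0\quad\text{for all odd }l\le k .$$

With $c_\alpha$ as in (4), we have $m_\alpha=g_\alpha/c_\alpha$, where $g_\alpha(z)=\sum_i\alpha_ie^{-\|\mu_i\|^2/2}\sinh(\mu_i^\top z)$. For $Z\sim\mathcal N(0,I_d)$,
$$\begin{aligned}\chi(\alpha)=\mathbb E\frac{g_\alpha(Z)^2}{c_\alpha(Z)}&\le e^{B^2/2}\sum_{i,j}\alpha_i\alpha_j\sinh(\mu_i^\top\mu_j)\\&=e^{B^2/2}\sum_{l\text{ odd}}\frac1{l!}\Big\|\sum_i\alpha_i\mu_i^{\otimes l}\Big\|^2\ \le\ e^{3B^2/2}\frac{B^{2k+2}}{(k+1)!}.\end{aligned}$$
Since $k$ is of order $E^{1/d}$, Stirling's formula proves (a).

*Proof of (b).* The odd polynomials of degree at most $k$ form a space of dimension $\Omega(k^d)$. Choose $k=O(E^{1/d})$ so that this dimension is at least $E$, and let $K=[-B,B]^d$.

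For each $i\le E$, choose a polynomial $p_i$ in this space that vanishes at the other $E-1$ means and has $\sup_K|p_i|=1$. Gaussian elimination makes this choice a measurable function of those means, so $p_i$ is independent of $\mu_i$.

By the Remez inequality, the subset of $K$ on which $|p_i|\le E^{-3k}$ has volume at most $4d|K|E^{-3}$. The density is bounded, so with probability $1-O(E^{-2})$ we have $|p_i(\mu_i)|>E^{-3k}$ for every $i\le E$. By Borel–Cantelli, this holds for all large $E$. The odd polynomial $p=\sum_ip_i/p_i(\mu_i)$ then satisfies
$$p(\mu_i)=1\quad(i\le E),\qquad\sup_K|p|\le E^{3k+1}.$$

Expand $p$ in tensor Chebyshev polynomials on $[-1,1]^d$. There are at most $(k+1)^d$ terms, and each coefficient is at most $2^dE^{3k+1}$ in absolute value. The absolute monomial coefficients of each basis polynomial sum to at most $3^k$. Hence the absolute monomial coefficients of $p$ sum to at most $e^{O(L_E)}$.

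Let $Z,Z'$ be independent standard Gaussian vectors, and define $g(z)=\mathbb E\,p(z+\sqrt{-1}\,Z')$. This is a real odd polynomial. The coordinates of $Z+\sqrt{-1}\,Z'$ are independent and rotation invariant in $\mathbb C$, so $\mathbb E\,g(\mu+Z)=p(\mu)$. It follows that, for every $i\le E$,
$$\mathbb E_i[y\,g(z_e)]=1,\qquad \mathbb E_i[g(z_e)^2]\le e^{O(L_E)}\,\mathbb E\big(1+B+\|Z\|+\|Z'\|\big)^{2k}\le e^{CL_E}.$$
For any $\alpha$, Cauchy–Schwarz now gives $1=(\mathbb E_\alpha[m_\alpha g])^2\le\chi(\alpha)e^{CL_E}$. ∎

### A.5 Proof of Theorem 3

**Theorem 3 (Formal statement).** *Let $\pi$ have compact support $\Sigma\subset\mathbb R^d$, and train on the first $E$ of a sequence of independent means drawn from $\pi$. The following hold almost surely, with constants depending only on $\pi$, $d$ and $\rho$.*

*(a) Consider any sequence of $\varepsilon_E$-solutions of TRM with $\varepsilon_E\to0$. If $\Sigma\cap(-\Sigma)\ne\emptyset$, then $\Delta_\mu(\bar h)\to0$ for every $\mu\in\mathbb R^d$. Otherwise, $\liminf_E\Delta_\mu(\bar h)>0$ for every $\mu$.*

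*(b) Suppose that $\pi$ has a bounded density and that $\pi,\check\pi$ are not mutually singular. There are $c,C>0$ such that, for all large $E$, every $e^{-CL_E}$-solution of TRM satisfies*
$$e^{-CL_E}\le\Delta_\mu(\bar h)\le e^{-cL_E}\qquad\text{whenever }\|\mu\|\le c\sqrt{L_E}.$$

*(c) Suppose that $\Sigma\cap(-\Sigma)\ne\emptyset$ and $\pi\ne\check\pi$. There is $\gamma>0$ such that, for all large $E$ and all $\lambda\in[0,\infty]$, every $\gamma$-solution of IRMv1 satisfies*
$$T(\Phi)\ge R^*+\gamma\ge T_*+\gamma,\qquad\check R_u(w^\top\Phi)\ge R^*+\gamma .$$

*Proof.* Extend (1) to any probability measure $\nu$ on $\Sigma$ by using the mixture $\int P_\mu\,d\nu(\mu)$. As before, $\chi(\nu)=0$ exactly when $\nu$ is symmetric. For bounded $g$, the map $\mu\mapsto\mathbb E_{P_\mu}[2yg-g^2]$ is continuous. Thus $\chi$ is weakly lower semicontinuous.

**(a)** Suppose that $\pm a\in\Sigma$, and fix a rational $r>0$. By the strong law of large numbers, a positive limiting fraction of the odd-indexed means lie within $r$ of $a$. The same holds for the even-indexed means and $-a$. Spread mass $1/2$ uniformly over each of these two sets. For large $E$, this gives weights with $\|\beta\|_\infty\le\min\{1/2,K_r/E\}$, where $K_r$ does not depend on $E$.

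The total variation distance between $\mathcal N(\mu,I)$ and $\mathcal N(\mu',I)$ is at most $\|\mu-\mu'\|/2$. Both label-conditional laws of $z_e$ under $P_\beta$ are therefore within $r/2$ of $\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$. Their distance from each other equals $\mathbb E_\beta|m_\beta|$, so $\chi(\beta)\le r$.

As $r$ is arbitrary, $\chi_{1/2}\to0$. Inequality (6) now gives $\limsup_E\Delta_0(\bar h)\le C_B'r$ for each rational $r>0$. Hence $\Delta_0(\bar h)\to0$, and Lemma 4 extends this to every $\mu$.

Suppose instead that $\Sigma\cap(-\Sigma)=\emptyset$. No probability measure on $\Sigma$ is then symmetric. By weak compactness and lower semicontinuity, $\chi$ has a positive minimum over these measures, so $\chi_*$ is bounded away from zero. By Theorem 1(c), so is $D_u(\bar h)$ for large $E$. This quantity is the average of the numbers $\Delta_{\pm\mu_j}(\bar h)$, so one of them is at least as large. The Lipschitz bound of Lemma 4 transfers the lower bound to each fixed $\mu$.

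**(b)** Lemma 6 gives $e^{-C_1L_E}\le\chi_*\le\chi_{1/2}\le e^{-c_1L_E}$ for large $E$. Let $\varepsilon\le e^{-(C_1+1)L_E}$.

Apply (6) with $\beta$ attaining $\chi_{1/2}$. Since $\log E=o(L_E)$, we obtain $\Delta_0(\bar h)\le e^{-c_1L_E/5}$ for large $E$. Also $\varepsilon\le\kappa\chi_*/2$ for large $E$. Theorem 1(c) then gives some $\nu\in\{\pm\mu_j\}$ with $\Delta_\nu(\bar h)\ge e^{-3C_1L_E}$. By Lemma 4,
$$\sqrt{2c_1L_E/5}-\|\mu\|\ \le\ \sqrt{2\log\big(1/\Delta_\mu(\bar h)\big)}\ \le\ \sqrt{6C_1L_E}+B+\|\mu\| .$$
Choose $c$ small and $C\ge C_1+1$ large.

**(c)** Insert the fixed function $g=m_\pi$ into (1). The strong law gives $\liminf_E\chi_u\ge\chi(\pi)>0$. The proof of (a) gives $\chi_{1/2}\to0$. Both claims now follow from Theorem 2. ∎

### A.6 Proof of Proposition 1

Let $h=w^\top\Phi$ and $V=\operatorname{span}\{h\}$. The Bayes score of environment $i$ is $s+2\mu_i^\top z_e$. These scores are not proportional for distinct means, so some environment $i$ has its Bayes score outside $V$. Choose $j$ with $\mu_j\ne\mu_i$.

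Let $v_0$ minimize $R_i$ on $V$. Truncating the difference between the Bayes score and $v_0$ gives a bounded $\phi_0$ with $R_i(v_0+\phi_0)<R_i(v_0)$. In particular, $\phi_0\notin V$. For $n\ge1$, define
$$W_n=\{z_e^\top(\mu_i-\mu_j)\ge n\},\qquad p_n=P_i(W_n,\,y=-1),\qquad q_n=P_j(W_n,\,y=-1).$$
Given $y=-1$, the projection defining $W_n$ has the same variance in both environments, and its mean is larger in environment $j$ by $\|\mu_i-\mu_j\|^2$. Hence $q_n/p_n\to\infty$.

Put $K_n=(p_nq_n)^{-1/2}$ and $\phi_n=\phi_0+K_n\mathbf 1_{W_n}$. Then $K_np_n\to0$ and $K_nq_n\to\infty$. Let $v_n+b_n\phi_n$, with $v_n\in V$, minimize $R_i$ on $V+\mathbb R\phi_n$. Since $\ell$ is decreasing and $1$-Lipschitz,
$$R_i(v_n+b_n\phi_n)\le R_i(v_0+\phi_0)+K_np_n .$$

For some $n_0$, restriction to $W_{n_0}^c$ is injective on the finite-dimensional space $V+\mathbb R\phi_0$. The risk restricted to that set is then coercive, so $(v_n,b_n)$ is bounded. Pass to a subsequence converging to $(v,b)$. Fatou's lemma gives $R_i(v+b\phi_0)<R_i(v_0)$.

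The convex function $F(t)=\min_{v'\in V}R_i(v'+t\phi_0)$ satisfies $F(1)<F(0)$, so $F(t)\ge F(0)$ for $t\le0$. Therefore $b>0$. Using $\ell(\xi)\ge\max\{0,-\xi\}$, we obtain
$$R_j(v_n+b_n\phi_n)\ge b_nK_nq_n-O(1)\longrightarrow\infty.$$

Fix $n$ for which this risk is at least $EM$. For $\eta>0$, take
$$\Phi'=(h/\|w\|,\ \eta\phi_n),\qquad w'=(\|w\|,0),$$
with first feature zero if $w=0$. The score is unchanged and $T(\Phi')\ge M$. The first coordinate of each new gradient is a projection of the old gradient, and the second has absolute value at most $\eta\|\phi_n\|_\infty$. A small $\eta$ proves the first claim.

For the second, let $h_{\rm ERM}$ be the Bayes score of $P_u$. It is integrable because $|h_{\rm ERM}-s|\le2\max_i\|\mu_i\|\,\|z_e\|$. As $\tau\to0$,
$$J_\lambda(\tau h_{\rm ERM},1/\tau)=R_u(h_{\rm ERM})+O(\tau^2).$$
Since $R_u(h_{\rm ERM})\le\inf J_\lambda$, this pair is an $(\varepsilon/2)$-solution for small $\tau$. Apply the first claim to it with $\varepsilon/2$. ∎

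### A.7 Proof of Proposition 2

Take $\mu_1=(1,0)$, $\mu_2=(-1,0)$ and $\mu_3=(0,M)$, with test mean $-\mu_3$. Corollary 1 gives the statement about TRM. All limits below are as $M\to\infty$.

**A stationary score with low risk.** Let $z$ be the second coordinate of $z_e$. Then $yz\sim\mathcal N(0,1)$ in environments 1 and 2, and $yz\sim\mathcal N(M,1)$ in environment 3. Consider
$$h=\begin{cases}as,&|z|\le M/2,\\ M\operatorname{sgn}z,&M/2<|z|\le2M,\\ -K\operatorname{sgn}z,&|z|>2M.\end{cases}$$
Let $p,q,r$ be the probabilities of the three regions in environment 1. In environment 3, let $p'$ be the probability of the first region. Let $q^\pm$ and $r^\pm$ be the probabilities of the second and third regions intersected with $\{\pm yz>0\}$.

We have $\psi(\xi)+\psi(-\xi)=-\xi\tanh(\xi/2)$. With $U=ys$, stationarity in environments 1 and 2 therefore means
$$\mathbb E\psi(aU)=\theta(K):=\frac{qM\tanh(M/2)+rK\tanh(K/2)}{2p}.$$
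Given this identity, stationarity in environment 3 means
$$G(K):=p'\theta(K)+q^+\psi(M)+q^-\psi(-M)+r^+\psi(-K)+r^-\psi(K)=0 .$$

Put $K_0=1/(Mr^+)$. For large $M$ we have $r\le r^+$, so $0\le\theta(K)=O(1/M)$ uniformly on $[0,K_0]$. Since $q^+\to1$, $q^-\le e^{-9M^2/8}$ and $\psi(M)\ge Me^{-M}/2$, we have $G(0)>0$. Since $\psi(-K)\le-K/2$ and $\psi\le1$,
$$G(K_0)\le p'\,O(1/M)+\psi(M)-\frac1{2M}+r^-<0 .$$
Choose a zero $K\in(0,K_0)$ of $G$. By Appendix A.1, the function $a\mapsto\mathbb E\psi(aU)$ vanishes at $1$ and has nonzero derivative there. We can thus choose $a\to1$ with $\mathbb E\psi(aU)=\theta(K)$.

The resulting score is stationary, and
$$R_1(h)=R_2(h)\le\mathbb E\ell(aU)+q(M+1)+r(K_0+1)=R^*+o(1),$$
$$R_3(h)\le p'\,\mathbb E\ell(aU)+e^{-M}+q^-(M+1)+r^+(K_0+1)+r^-=o(1).$$
Thus $\inf J_\lambda\le\frac23R^*+o(1)$, uniformly in $\lambda\in[0,\infty]$.

**Failure of every solution.** Let $h'$ be the score of an $\varepsilon$-solution. By (2), $R_1(h')+R_2(h')\ge2R^*$. Hence $R_3(h')\le3\varepsilon+o(1)$, and
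$$P_3(yh'\le0)\le\frac{3\varepsilon+o(1)}{\log2}.$$

Flipping the label in the test environment produces a law with density $e^{-ys}$ relative to $P_3$. This density has second moment $\mathbb Ee^{-2U}=e^{4\rho^2}$. Cauchy–Schwarz gives
$$P_{-\mu_3}(yh'\ge0)\le e^{2\rho^2}\Big(\frac{3\varepsilon+o(1)}{\log2}\Big)^{1/2}.$$
The right side is at most $\zeta$ when $\varepsilon$ is small and $M$ is large. ∎
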